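# The Price of Keeping Every Trade-Off: Tight Limits on Dynamic Population Sizes in Evolutionary Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Most runtime guarantees for multi-objective evolutionary algorithms require that the population never loses a non-dominated objective vector. Dynamic population sizes were recently shown to provide this property cheaply on a constructed problem, where the population stays small while it climbs towards the Pareto front. We prove that this is impossible on a broad class of linear problems. Consider any mutation-based algorithm with this property that selects parents uniformly and creates at most as many offspring as it has parents. On a linear function with an $r$-dimensional trade-off, it accumulates $\Omega(n^r)$ non-dominated solutions and spends $\Omega(n^{r+1})$ evaluations before it comes close to that part of the front, whatever rule sets its population size.

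In particular, the populations of GSEMO and NSGA-II-DYN become linear during hill climbing on COCZ, which settles a question of Opris (2026), and their first Pareto optimum costs $\Theta(n^2)$ evaluations. The lower bound extends to all non-degenerate bi-objective linear functions with comparable weights and linearly many conflicting bits. On random linear functions with $d$ objectives, a constant-accuracy approximation of the front costs $\Omega(n^d)$ evaluations, although $O(n)$ suffice if trade-offs may be discarded. With one-bit mutation, a population size rule that discards trade-offs covers the entire front of COCZ in $O(n\log n)$ evaluations. The lower bounds rest on a new argument that tracks moving reference points in the objective space.

## 1 Introduction

Multi-objective evolutionary algorithms (MOEAs) such as NSGA-II [6] represent the trade-offs of a problem by a population, whose size is pulled in two directions. A large population can store every trade-off found so far. We call an algorithm that does so *preserving*. This property underlies most runtime analyses, from GSEMO [12, 13] to NSGA-II [19], NSGA-III, SMS-EMOA and SPEA2 [16]. However, every stored individual takes its share of the fitness evaluations.

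Dynamic population sizes promise to resolve this tension. GSEMO stores only the currently non-dominated solutions, and the NSGA-II-DYN of Opris [15] keeps at most four times as many. Opris showed that both reach the Pareto front of a problem $\mathrm{CLIMB}_\ell$ in $O(n\log n)$ evaluations, while a fixed population large enough for its $\ell$ optima needs $\Omega(\ell n)$. On that problem, every step towards the front dominates the whole population. It was not known whether the advantage survives when improvements and trade-offs are of comparable size. Even for the classical COCZ benchmark, it was left open whether the population becomes linear during hill climbing [15].

**Our contribution:** We prove a lower bound that holds for all preserving population size rules at once. Suppose that a linear function has an $r$-dimensional trade-off in the sense of Definition 1. Then a preserving algorithm spends $\Omega(n^{r+1})$ evaluations on populations with $\Omega(n^r)$ non-dominated vectors before it gets close to this trade-off (Theorem 5). This has three consequences.

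- For two objectives with comparable weights and linearly many conflicting bits, finding *any* Pareto optimum takes $\Omega(n^2)$ evaluations, unless the objectives are almost opposite (Theorem 6).
- On COCZ with $d$ objectives, the first Pareto optimum costs $\Theta(n^{d/2+1})$ evaluations, and the population reaches order $n^{d/2}$ beforehand (Theorem 7). The case $d=2$ answers the question above.
- Approximating the front of a random linear function takes $\Omega(n^d)$ evaluations, which is tight for integer weights (Theorem 9).

The matching upper bounds are already attained with a fixed population size. In these cases, preserving dynamic population sizes therefore gain at most a constant factor. Discarding trade-offs removes the barrier. The approximation time drops to $O(n)$, and the time to the first Pareto optimum of a bi-objective function drops to $O(n\log n)$ (Theorem 10). With one-bit mutation, a non-preserving rule for NSGA-II-DYN covers the whole front of COCZ asymptotically faster than any preserving rule finds one point of it (Theorem 11).

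The lower bound compares two speeds. Close to the front, every population climbs slowly, but it can still move along the front at constant speed. We send $\Theta(n^r)$ reference points along the front and attach a scalarization to each. A preserving algorithm optimizes all these scalarizations simultaneously, and each improves at a constant rate unless its best individual is next to its reference point. There is little room for improvement, so most reference points are accompanied by an individual most of the time.

**Related work:** Lower bounds for MOEAs have mostly been proved for single benchmarks. They include those for NSGA-II with a fixed population size [10] and for GSEMO on LOTZ [20]. The closest work is by Doerr, Krejca and Opris [8], who prove tight bounds for GSEMO to cover the front of COCZ. They do not bound the population from below during hill climbing. For reaching the front of CLIMB, Opris [15] proves $\Omega(\mu n)$ for a fixed size $\mu$, but only $\Omega(n\log n)$ for dynamic sizes. Constructed problems with huge sets of incomparable solutions are known to defeat GSEMO [5]. Our bounds need no such sets.

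Known speedups leave the class that we study by using an external archive [1], biased parent selection [4], or a population that is initially too small to be preserving [9]. Theorem 11 adapts the gap-halving idea that Doerr, Krejca and Wietheger [9] used on OneMinMax. Our bound on the climbing speed is a first-moment argument for branching random walks [2, 14], used here in place of family trees [17]. Reference points are familiar from MOEA/D [18], and steering towards them resembles Blackwell's approachability argument [3]. We know of no earlier use of these ideas to bound a population from below.

## 2 Preliminaries

**Notation**: We maximize $f:\{0,1\}^n\to\mathbb R^d$. A point $x$ *weakly dominates* $y$ if $f(x)\ge f(y)$ in every component, and *dominates* $y$ if also $f(x)\ne f(y)$. Points that no point dominates are *Pareto optimal*, and their objective vectors form the *Pareto front*. We write $\|\cdot\|$ for the Euclidean norm and $v^+$ for the componentwise positive part of $v$. The number $d$ and all problem parameters are constants, and $n$ is sufficiently large. An event has *overwhelming probability* if it fails with probability $e^{-\Omega(n)}$.

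**Algorithms**: We study the following scheme.

> **Algorithm 1.** Let $P_0$ consist of $\mu_0$ independent uniform bit strings. For $t=0,1,\dots$, with $\mu_t=|P_t|$:
> 1. Choose $\lambda_t\in\{1,\dots,\mu_t\}$.
> 2. Create $\lambda_t$ offspring independently, each by mutating a uniformly chosen member of $P_t$.
> 3. Let $R_t$ be the multiset of parents and offspring, and choose a non-empty $P_{t+1}\subseteq R_t$.

The choices in Steps 1 and 3 may depend on $f$, on the entire history including genotypes, and on random bits. Mutation is either *bitwise*, flipping each bit independently with probability $1/n$, or *one-bit*, flipping one uniformly chosen bit. Our results hold for both unless stated otherwise. The algorithm is *preserving* if each member of $R_t$ is always weakly dominated by a member of $P_{t+1}$. GSEMO is preserving, as it keeps one individual per non-dominated vector.

NSGA-II-DYN [15] chooses a size $\mu_{t+1}$ and fills $P_{t+1}$ layer by layer after non-dominated sorting. Within a layer it prefers larger crowding distance and breaks ties uniformly. To obtain the crowding distance, the layer is sorted by each objective. The first and last individuals receive $\infty$. Every other individual receives the difference between its neighbors' values, divided by the range of the objective in the layer (or zero if the range is zero). These contributions are summed over the objectives.

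Let $s_t$ be the number of distinct non-dominated vectors in $R_t$. For $d=2$, NSGA-II-DYN is preserving whenever $\mu_{t+1}\ge\min\{|R_t|,4s_t\}$ [15, Lemma 2; see also 19]. Its *standard rule* takes equality and $\mu_0=1$.

**Runtime**: We count fitness evaluations. In the proofs we also use the *clock*
$$\Delta_t=\lambda_t/\mu_t\in(0,1],\qquad \tau_t=\Delta_0+\dots+\Delta_{t-1}.$$
Generation $t$ costs $\mu_t\Delta_t$ evaluations. The clock diverges, because $\mu_{t+1}\le(1+\Delta_t)\mu_t$ and $\Delta_t\ge1/\mu_t$.

We use the following form of additive drift, which follows from optional stopping. If a non-negative quantity starts at $X$ and decreases in expectation by at least $c\Delta_t$ in each generation before a stopping time, then the expected clock time until that stopping time is at most $X/c$. We also use Freedman's inequality [11]. Consider a martingale that starts at $0$ and has increments at most $R$. The probability that it ever reaches $u>0$ while its conditional variances sum to at most $s$ is at most $\exp(-u^2/(2s+2Ru/3))$.

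**Problem class**: A *linear function* is $f(x)=\sum_{i=1}^n x_iw_i$ with $w_i\in\mathbb R^d$. Additive constants and scaling do not affect dominance, so we normalize to $\|w_i\|\le1$ unless stated otherwise. We extend $f$ linearly to $[0,1]^n$. For a unit vector $\alpha$, the *loss* of $p\in[0,1]^n$ is
$$L(p)=\max_x\alpha\cdot f(x)-\alpha\cdot f(p)\ge0 .$$
A population is a *$\delta$-approximation* if for every $x$ it contains a $y$ with $f_j(y)\ge f_j(x)-\delta n$ for all $j$.

**Definition 1.** Let $a,\kappa,\rho>0$ and $r\ge1$, and let $\alpha$ be a unit vector with all entries at least $a$. Then $f$ has an *$r$-dimensional trade-off at $\alpha$* with parameters $(a,\kappa,\rho)$ if the following hold.

1. $\sum_i|\alpha\cdot w_i|\ge\kappa n$.
2. There are an $r$-dimensional subspace $V\perp\alpha$, with orthogonal projection $\Pi$, and a point $z\in V$ such that every $v\in V$ with $\|v-z\|\le\rho n$ equals $\Pi f(p)$ for some $p\in[0,1]^n$ with $L(p)\le a\rho n/32$.

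The first condition says that a random point is far from optimal in direction $\alpha$. The second says that the front of the linear relaxation has an almost flat $r$-dimensional piece of linear size.

Our main example is $d$-COCZ [13], for even $d$ dividing $n$. The string is split into a first half $x^0$ and blocks $x^1,\dots,x^{d/2}$ of length $n/d$. Objectives $2j-1$ and $2j$ add the number of ones in $x^0$ to the number of ones and of zeros in $x^j$, respectively. COCZ is the case $d=2$.

**Key structural lemma**: One generation can move any individual, in expectation, towards any fractional point.

**Lemma 2.** *Fix $x\in P_t$ and $p\in[0,1]^n$ before the offspring of generation $t$ are created. Using auxiliary randomness, one can choose $x'\in R_t$ that differs from $x$ in at most one bit and satisfies*
$$\Pr(x'\ne x)\le\frac{\Delta_t}4,\qquad \mathrm E[f(x')-f(x)]=\frac{\Delta_t}{4n}\,(f(p)-f(x)).$$

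*Proof.* A trial selects $x$ and flips exactly one bit with probability at least $1/(e\mu_t)$. Such a trial therefore occurs with probability $q\ge1-e^{-\Delta_t/e}\ge\Delta_t/4$. In the first such trial, the flipped bit $i$ is uniform. Take its offspring as $x'$ with probability $|p_i-x_i|\Delta_t/(4q)$, and let $x'=x$ in all other cases. Bit $i$ is then flipped with probability $|p_i-x_i|\Delta_t/(4n)$, which changes $f$ by $(1-2x_i)w_i$. The claim follows from $|p_i-x_i|(1-2x_i)=p_i-x_i$. ∎

The auxiliary randomness belongs to the analysis and does not influence the algorithm.

## 3 Runtime Analysis of Preserving Algorithms on Linear Functions

Fix a function with an $r$-dimensional trade-off at $\alpha$. Note that $a,\rho\le1$, and put
$$\varepsilon=\min\{\kappa/8,\;e^{-6144/(a\rho)}\},\qquad\theta=\ln(1/\varepsilon),\qquad\sigma=\theta\varepsilon n/16,\qquad C=64/\rho .$$
Let $t_1$ be the first $t$ for which $P_t$ contains an individual of loss at most $\varepsilon n$. Let $t_2$ be the first $t$ with $\tau_t\ge\tau_{t_1}+\sigma$. We call the generations $t_1,\dots,t_2-1$ the *window*. Its clock length $\sigma'$ lies in $[\sigma,\sigma+1]$. Probabilities in the next two lemmas are conditional on the run up to $P_{t_1}$.

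We first show that the loss cannot become much smaller within the window. This does not require preservation.

**Lemma 3.** *Suppose that all members of $P_{t_1}$ have loss at least $3\varepsilon n/4$. With probability at least $1-\mu_{t_1}e^{4-4\sigma}$, no $P_t$ with $t_1\le t\le t_2$ contains an individual of loss at most $\varepsilon n/4$.*

*Proof.* Let $c_i=|\alpha\cdot w_i|\le1$, and let $y$ be an offspring of $x$. If $I$ is the set of bits whose flip decreases the loss of $x$, then $L(x)=\sum_{i\in I}c_i$. By convexity, $e^{\theta c_i}-1\le c_ie^\theta=c_i/\varepsilon$. For either mutation operator, we obtain
$$\mathrm E\big[e^{\theta(L(x)-L(y))}\big]\le\prod_{i\in I}\Big(1+\frac{e^{\theta c_i}-1}n\Big)\le e^{L(x)/(\varepsilon n)}.$$
Define $u(x)=\max\{1,e^{\theta(\varepsilon n-L(x))}\}$. Since $0\le\theta-1/(\varepsilon n)\le\theta$,
$$\mathrm E\big[e^{\theta(\varepsilon n-L(y))}\big]\le e\cdot\exp\Big(\big(\theta-\tfrac1{\varepsilon n}\big)(\varepsilon n-L(x))\Big)\le e\,u(x).$$
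Hence $\mathrm E[u(y)]\le1+e\,u(x)\le4u(x)$.

Let $U_t=\sum_{x\in P_t}u(x)$. Survival selection only removes terms, so the conditional expectation of $U_{t+1}$ is at most $(1+4\Delta_t)U_t$. Thus $U_te^{-4(\tau_t-\tau_{t_1})}$ is a non-negative supermartingale for $t\ge t_1$, and it starts at no more than $\mu_{t_1}e^{4\sigma}$. An individual of loss at most $\varepsilon n/4$ at a time $t\le t_2$ raises it to at least $e^{12\sigma-4(\sigma+1)}$. The maximal inequality for non-negative supermartingales gives the claim. ∎

Next we show that the population spreads during the window. A *probe* is a sequence of points of $V$, started at some $b_{t_1}$, with
$$b_{t+1}=b_t+\frac{\Delta_t}{4n}(z-b_t).$$
Letting probes move towards $z$ allows us to treat the case where the population arrives at the boundary of the flat piece. Define
$$\varphi(v)=\sqrt{C^2+\|v\|^2},\qquad G(x,b)=L(x)+a\,\varphi(\Pi f(x)-b).$$
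The gradient of $\varphi$ has norm less than $1$, and all entries of $\alpha$ are at least $a$. So $G(y,b)<G(x,b)$ whenever $y$ dominates $x$.

Let $y_t$ be a minimizer of $G(\cdot,b_t)$ in $P_t$. It is non-dominated in $P_t$. The probe is *occupied* in generation $t$ if $\|\Pi f(y_t)-b_t\|\le C$.

**Lemma 4.** *Let the algorithm be preserving, let $x^*\in P_{t_1}$ have loss at most $\varepsilon n$, and let $\|b_{t_1}-\Pi f(x^*)\|\le\varepsilon n$. With overwhelming probability, the generations of the window in which the probe is occupied have total clock length at least $3\sigma'/4$.*

*Proof.* Let $D_t=G(y_t,b_t)\ge0$. We have $D_{t_1}\le\varepsilon n+a(C+\varepsilon n)\le3\varepsilon n$. Also $\|z-b_t\|\le2n$ for all $t\ge t_1$, so $\|b_{t+1}-b_t\|\le\Delta_t/2$.

Fix a generation $t$ of the window and condition on the past, including $\lambda_t$. Put
$$v=\Pi f(y_t)-b_t,\qquad g=\nabla\varphi(v)=v/\varphi(v).$$
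By Definition 1 there is a $p$ with $\Pi f(p)=z-\rho ng$ and $L(p)\le a\rho n/32$. Apply Lemma 2 to $y_t$ and $p$, and call the result $y'$. Since some survivor weakly dominates $y'$,
$$D_{t+1}-D_t\le X_t:=G(y',b_{t+1})-G(y_t,b_t).$$
Let $s=\Pi f(y')-\Pi f(y_t)-(b_{t+1}-b_t)$. The motion of the probe cancels the dependence on $z$, and we obtain
$$\mathrm E[s]=-\frac{\Delta_t}{4n}(\rho ng+v),\qquad \mathrm E\big[\|s\|^2\big]\le2\cdot\frac{\Delta_t}4+2\Big(\frac{\Delta_t}2\Big)^2\le\Delta_t .$$
Moreover, $\mathrm E[L(y')-L(y_t)]=\frac{\Delta_t}{4n}(L(p)-L(y_t))\le a\rho\Delta_t/128$.

The Hessian of $\varphi$ has norm at most $1/C$, so $\varphi(v+s)\le\varphi(v)+g\cdot s+\|s\|^2/(2C)$. Using $g\cdot v\ge0$ and $C=64/\rho$, we conclude that
$$\mathrm E[X_t]\le a\rho\Delta_t\Big(\frac1{64}-\frac{\|g\|^2}4\Big).$$
If the probe is unoccupied, then $\|g\|^2\ge1/2$. Let $Y$ be the total clock length of the unoccupied generations. Let $M$ be the sum, over the window, of the $X_t$ minus their conditional expectations. Summation gives
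$$0\le D_{t_2}\le3\varepsilon n+a\rho\Big(\frac{\sigma'}{64}-\frac Y8\Big)+M.\tag{1}$$

We always have $|X_t|\le3$, and $|X_t|\le\Delta_t/2$ if $y'=y_t$. So the conditional second moment of $X_t$ is at most $3\Delta_t$. The martingale that ends in $M$ thus has increments at most $6$ and total conditional variance at most $3(\sigma+1)$. As $\sigma=\Theta(n)$, Freedman's inequality gives $M\le a\rho\sigma/128$ with overwhelming probability. The choice of $\varepsilon$ ensures that $3\varepsilon n\le a\rho\sigma/128$ as well. Now (1) yields $Y\le\sigma'/4$. ∎

The two lemmas combine to give our main result.

**Theorem 5.** *For all $d,r,a,\kappa,\rho$ there are $c,\delta>0$ with the following property. Let $f$ have an $r$-dimensional trade-off at $\alpha$ with parameters $(a,\kappa,\rho)$, let the algorithm be preserving, and let $B$ be polynomial in $n$. With overwhelming probability, one of the following holds.*

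1. *None of the first $B$ evaluated points has loss at most $\delta n$.*
2. *Before the first such point is created, at least $cn^{r+1}$ evaluations are spent in generations whose population contains at least $cn^r$ distinct non-dominated vectors.*

*In particular, finding such a point takes $\Omega(n^{r+1})$ evaluations, with overwhelming probability and in expectation.*

*Proof.* Let $\delta=\varepsilon/4$. We proceed in two phases.

**Phase 1: Entering the window.** A uniform string has expected loss at least $\kappa n/2$. By Hoeffding's inequality, its loss exceeds $\kappa n/4>\varepsilon n$ with overwhelming probability. A mutation flips more than $\varepsilon n/4$ bits with probability at most $1/\lceil\varepsilon n/4\rceil!$. By a union bound, we may discard runs in which the first $2B$ evaluations include an initial point of loss at most $\varepsilon n$ or such a mutation.

Since the algorithm is preserving, the least loss in $P_t$ is the least loss of all points created before generation $t$. A generation that begins within $B$ evaluations ends within $2B$, because $\lambda_t\le\mu_t$. So if the first alternative fails, then $t_1\ge1$, $\mu_{t_1}\le2B$, and all members of $P_{t_1}$ have loss at least $3\varepsilon n/4$. These three conditions are determined by the run up to $P_{t_1}$, and we condition on any such history that satisfies them. By Lemma 3, with overwhelming probability no point of loss at most $\delta n$ is created before generation $t_2$.

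**Phase 2: Paying for the window.** Take $x^*\in P_{t_1}$ with loss at most $\varepsilon n$. Start $N=\Theta(n^r)$ probes at grid points of $V$ that lie within distance $\varepsilon n$ of $\Pi f(x^*)$ and are more than $4C$ apart. During the window, their distances shrink by a factor no smaller than
$$\prod_{t=t_1}^{t_2-1}\Big(1-\frac{\Delta_t}{4n}\Big)\ge1-\frac{\sigma'}{4n}\ge\frac12 .$$
Different occupied probes therefore belong to different non-dominated vectors.

Let $N_t$ be the number of occupied probes in generation $t$. By Lemma 4 and a union bound, with overwhelming probability $\sum_tN_t\Delta_t\ge3N\sigma'/4$, where the sum is over the window. As $N_t\le N$, the generations with $N_t\ge N/2$ have total clock length at least $\sigma'/2$. They cost at least $N\sigma/4=\Omega(n^{r+1})$ evaluations.

The final statement follows with $B=n^{r+2}$. ∎

Theorem 5 concerns one part of the front. For two objectives, we can exclude all parts at once. Call a bit *conflicting* if one of its two coefficients is positive and the other is negative.

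**Theorem 6.** *Let $W\ge1$ and $\kappa>0$. Consider a bi-objective linear function whose non-zero coefficients have absolute values in $[1,W]$. Suppose that at least $\kappa n$ bits are conflicting and that $\sum_i|\alpha\cdot w_i|\ge\kappa n$ for all non-negative unit vectors $\alpha$. With overwhelming probability, every preserving algorithm needs $\Omega(n^2)$ evaluations to find a Pareto optimal point.*

The last assumption excludes almost opposite objectives, as in OneMinMax, where a random point is already close to the front.

*Proof.* Multiply $f$ by $a=1/(\sqrt2W)$. After complementing and renumbering bits, the $k\ge\kappa n$ conflicting bits have vectors $w_i=(u_i,-v_i)$ with $u_i,v_i\ge a$ and $u_1/v_1\ge\dots\ge u_k/v_k$. The unit normals $\alpha^i=(v_i,u_i)/\|w_i\|$ have entries at least $a$, and their angles are monotone in $i$.

For $0\le j\le k$, let $y^j$ set all non-conflicting bits favorably and exactly the first $j$ conflicting bits to one. With respect to $\alpha^i$, the point $y^i$ has loss zero, so $y^j$ has loss at most $|i-j|$.

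Let $x$ be Pareto optimal. As $y^0$ maximizes $f_2$, we have $f_1(x)\ge f_1(y^0)$. Take the largest $j$ with $f_1(y^j)\le f_1(x)$. If $j<k$, then $f_2(x)>f_2(y^{j+1})\ge f_2(y^j)-1$, since $y^{j+1}$ does not dominate $x$. If $j=k$, then $f_2(x)\ge f_2(y^k)$, since $y^k$ maximizes $f_1$. In both cases $L(x)\le L(y^j)+1$ for every non-negative unit vector $\alpha$.

It remains to find, for each $j$, a trade-off at which $y^j$ has small loss. We use a pigeonhole argument over scales. Let $J=\lceil256/a\rceil$ and $\kappa_0=\kappa/2$. For $0\le h<J$, let $\rho_h=a\kappa_h/8$, let $\delta_h$ be the constant of Theorem 5 for $r=1$ and parameters $(a,a\kappa,\rho_h)$, and let $\kappa_{h+1}=\min\{\kappa_h/4,\delta_h/2\}$.

By symmetry between the objectives, assume $j\le k/2$. Put $i_h=j+\lfloor\kappa_hn\rfloor\le k$. For some $h<J$, the angle between $\alpha^{i_h}$ and $\alpha:=\alpha^{i_{h+1}}$ is at most $\pi/(2J)$. There are at least $\kappa_hn/2$ indices $i$ with $i_{h+1}<i\le i_h$. Their vectors $w_i$ have length at least $a$ and lie within angle $\pi/(2J)$ of the same direction of $V=\alpha^\perp$. Their sum $s$ therefore satisfies
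$$\|\Pi s\|\ge\frac{a\kappa_hn}4=2\rho_hn,\qquad|\alpha\cdot s|\le\tan\Big(\frac\pi{2J}\Big)\|\Pi s\|\le\frac a{64}\|\Pi s\| .$$
Raise these bits of $y^{i_{h+1}}$ simultaneously from $0$. This traces a segment of length $2\rho_hn$ in $V$ with loss at most $a\rho_hn/32$. So $f$ has a one-dimensional trade-off at $\alpha$ with parameters $(a,a\kappa,\rho_h)$.

Every Pareto optimal $x$ belonging to $j$ has loss at most $\kappa_{h+1}n+1\le\delta_hn$ with respect to this $\alpha$. Theorem 5 and a union bound over $j$ finish the proof, since only $J$ sets of parameters occur. ∎

We now settle the question about COCZ. The upper bound follows the approach of [8] of widening the best level of the population before improving it.

**Theorem 7.** *Let $d$ be even. On $d$-COCZ, every preserving algorithm needs $\Omega(n^{d/2+1})$ evaluations to find a Pareto optimal point, with overwhelming probability. If $\mu_t=O(n^{d/2})$ throughout, then the expected number is $\Theta(n^{d/2+1})$. In that case, with overwhelming probability, the population contains $\Omega(n^{d/2})$ distinct non-dominated vectors before the front is reached.*

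Points with the same number of ones in each of $x^1,\dots,x^{d/2}$ are comparable. So the bound on $\mu_t$ holds for GSEMO. For $d=2$ it also holds for NSGA-II-DYN with its standard rule, and with the fixed size $4(n/2+1)$.

*Proof.* Divide $f$ by $\sqrt d$ and let $\alpha=(1,\dots,1)/\sqrt d$. A point is Pareto optimal exactly if $x^0$ has no zeros, that is, if its loss is zero. The first condition of Definition 1 holds with $\kappa=1/2$. Setting $x^0$ to ones and giving the bits of each other block a common fractional value fills a $d/2$-dimensional cube of side $\Theta(n)$ at loss zero. Theorem 5 thus applies with $r=d/2$.

For the upper bound, let $i\ge1$ be the least number of zeros in $x^0$ within the population. Call the vectors of individuals with $i$ such zeros *top vectors*. No top vector is lost until $i$ decreases. Let $K=\lceil\sqrt{n/i}\,\rceil$.

Take an individual with a top vector. Its block $x^1$ has at least $n/(2d)$ zeros or at least $n/(2d)$ ones. We can therefore change the number of ones in this block $K$ times in one direction, each time with $\Omega(n)$ suitable bits. Each step succeeds in generation $t$ with probability $\Omega(\Delta_t)$. After expected clock time $O(K)$, either $i$ has decreased or there are $K$ top vectors.

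In the latter case, each generation decreases $i$ with probability at least $1-e^{-\Delta_tKi/(en)}=\Omega(\Delta_tKi/n)$. The total expected clock time is thus
$$\sum_{i=1}^{n/2}O\big(\sqrt{n/i}\,\big)=O(n),$$
which costs $O(n^{d/2+1})$ evaluations.

This bound holds from every population. By Markov's inequality and repetition, the front is reached within $B=n^{d/2+2}$ evaluations with overwhelming probability. The second alternative of Theorem 5 then gives the statement about the population. ∎

To show that Theorem 5 is also tight for approximation, we need a general upper bound. For a constant $\delta\in(0,1]$, let $\mathcal B=\frac{\delta n}2\mathbb Z^d\cap[-2n,2n]^d$, a set of constant size. For $b\in\mathcal B$, let $G_b(y)=\|(b-f(y))^+\|^2$.

**Lemma 8.** *Suppose that $\mu_t\le\mu$ and that, for all $b\in\mathcal B$ and all $t$, the minimum of $G_b$ over $P_{t+1}$ equals its minimum over $R_t$. On every linear function, a $\delta$-approximation is reached in $O(\mu n)$ expected evaluations.*

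*Proof.* Consider $b\in\mathcal B$ with $b\le f(x)$ for some $x$. Then $G_b\le n^2$ everywhere. Apply Lemma 2 to a minimizer $y$ of $G_b$ in $P_t$ and to $p=x$. As a function of $f(y)$, the function $G_b$ has the $2$-Lipschitz gradient $-2(b-f(y))^+$. Hence
$$\mathrm E[G_b(y')-G_b(y)]\le-\frac{\Delta_t}{2n}(b-f(y))^+\cdot(f(x)-f(y))+\frac{\Delta_t}4\le-\Delta_t\Big(\frac{G_b(y)}{2n}-\frac14\Big).$$
While $G_b(y)>\delta^2n^2/4$, the right-hand side is at most $-\Delta_t\delta^2n/16$. So the minimum of $G_b$ falls to $\delta^2n^2/4$ or below in expected clock time at most $16n/\delta^2$, and it never increases.

Summing over the constantly many $b$ gives clock time $O(n)$. The population is then a $\delta$-approximation, because rounding any $f(x)$ down to $\mathcal B$ loses at most $\delta n/2$ per objective. ∎

**Theorem 9.** *Let $f$ have an $r$-dimensional trade-off, and let $\delta>0$ be a sufficiently small constant. With overwhelming probability, every preserving algorithm needs $\Omega(n^{r+1})$ evaluations to reach a $\delta$-approximation. If $\mu_t=O(n^r)$, the expected number is $\Theta(n^{r+1})$. After normalization, the hypothesis holds*

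1. *with $r=1$ for the functions of Theorem 6;*
2. *with $r=d/2$ for $d$-COCZ;*
3. *with $r=d-1$, with overwhelming probability, if $d\ge2$ and the $w_i$ are drawn independently and uniformly from $\{-1,0,1\}^d$ or from $[-1,1]^d$.*

For bounded integer coefficients, at most $O(n^{d-1})$ vectors are mutually incomparable. GSEMO thus needs $\Theta(n^2)$ evaluations on the integer instances of the first class, and $\Theta(n^d)$ on those of the third.

*Proof.* A $\delta$-approximation contains a point of loss at most $\sqrt d\,\delta n$, so the lower bound follows from Theorem 5. Preserving algorithms satisfy the selection assumption of Lemma 8, which gives the upper bound. The first two classes were treated in the proofs of Theorems 6 and 7.

For the third class, divide $f$ by $\sqrt d$ and let $\alpha=(1,\dots,1)/\sqrt d$. The first condition of Definition 1 follows from a Chernoff bound. With $e_j$ denoting the standard unit vectors, the vectors $v_j=(e_j-e_d)/\sqrt d$ for $j<d$ form a basis of $V=\alpha^\perp$.

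For every small constant $\eta>0$ there is a $\beta>0$ such that the following holds with overwhelming probability. There are disjoint sets $I_1,\dots,I_{d-1}$ of $\lceil\beta n\rceil$ bits with $\|w_i-v_j\|\le\eta$ for $i\in I_j$. Start from a point of loss zero and give the bits of each $I_j$ a common value in $[0,1]$. For small $\eta$, the projections fill a parallelepiped containing a ball of radius $c_d\beta n$, where $c_d>0$ depends only on $d$. The loss is at most $d\eta\lceil\beta n\rceil$. Choosing $\eta$ small enough in terms of $d$ gives the second condition with $\rho=c_d\beta$. ∎

## 4 Runtime Analysis of Algorithms That Discard Trade-Offs

We now show that the lower bounds are caused by preservation. The algorithms in this section are still instances of Algorithm 1, with $\lambda_t=1$.

**Theorem 10.** *The following statements hold.*

1. *Let $\delta\in(0,1]$ be constant. The algorithm that starts with one individual and retains one minimizer of each $G_b$, $b\in\mathcal B$, reaches a $\delta$-approximation of any linear function in $O(n)$ expected evaluations.*
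2. *NSGA-II-DYN with $\mu_0\le4$ and $\mu_{t+1}=\min\{4,|R_t|\}$ finds a Pareto optimal point of every function of Theorem 6 in $O(n\log n)$ expected evaluations.*

*Proof.* The first statement is Lemma 8 with $\mu=|\mathcal B|$.

For the second, at most four individuals of the first layer have infinite crowding distance. The lexicographically largest vector $(f_1,f_2)$ of $R_t$ therefore always survives. Let $X\in\{0\}\cup[1,Wn]$ be the distance of its first component from $\max f_1$, without normalization. The gains of the improving one-bit flips sum to $X$, so $X$ decreases in expectation by at least $X/(4en)$ per generation. By multiplicative drift [7], it vanishes within $4en(1+\ln(Wn))$ expected generations.

The same argument then applies to $f_2$ and the bits with zero coefficient in $f_1$. The resulting lexicographic optimum is Pareto optimal. ∎

Exact coverage needs a large population in the end. On COCZ, a fixed size must be at least $n/2+1$. Lemma 3 and the initial estimates in the proof of Theorem 5 then give $\Omega(n^2)$ evaluations, even without preservation. A rule that is both dynamic and non-preserving does much better.

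**Theorem 11.** *There is a population size rule for which NSGA-II-DYN with one-bit mutation covers the Pareto front of COCZ in $O(n\log n)$ expected evaluations.*

*Proof.* Let $h=n/2$. The extreme vectors of the front are $(n,h)$ and $(h,n)$. The rule has two phases.

**Phase 1: Isolate the extreme vectors.** Start with $\mu_0=1$. Use $\mu_{t+1}=\min\{4,|R_t|\}$ until $R_t$ contains both extreme vectors, and then set $\mu_{t+1}=2$. If the two survivors are the two different extremes, continue with Phase 2. Otherwise repeat.

As in Theorem 10, applied to each objective, an attempt takes $O(n\log n)$ expected evaluations. At its end, at most four individuals of the first layer have infinite crowding distance, and they include both extremes. So an attempt succeeds with probability at least $1/6$.

**Phase 2: Halve the gaps.** Call the number of ones in $x^1$ the *position* of $x$. A *gap* is an interval between consecutive positions present in the population. Let $\gamma$ run through the powers of two below $h$ in decreasing order. The round for $\gamma$ ends when all gaps have length at most $\gamma$. During the round, set $\mu_{t+1}=\mu_t$ if the offspring is dominated or if some crowding distance in $R_t$ is at most $2\gamma/h$. Otherwise set $\mu_{t+1}=\mu_t+1$.

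A one-bit offspring of a Pareto optimal point is either Pareto optimal or dominated by its parent. In the latter case it is removed at once, so the population remains Pareto optimal. The extreme vectors are never lost. An individual that is alone at an interior position has crowding distance $2/h$ times the length of the gap that its removal would create. Removals therefore never create a gap longer than $\gamma$.

The finite crowding distances sum to at most $4$, and at most four are infinite. The population grows only if all of them exceed $2\gamma/h$. Hence $\mu_t\le m_\gamma:=2h/\gamma+4$ throughout the round.

At the start of the round, all gaps have length at most $2\gamma$. Consider a gap from $j$ to $j'$ that is longer than $\gamma$. In each generation, an offspring shortens it by one with probability at least
$$\frac{(h-j)+j'}{n\,m_\gamma}\ge\frac1{2m_\gamma},$$
and this offspring survives. Each gap needs at most $\gamma$ such steps. By Chernoff bounds and a union bound over the gaps, the round takes $O(m_\gamma(\gamma+\log n))=O(n+(n/\gamma)\log n)$ expected evaluations. The sum over all rounds is $O(n\log n)$, and the round $\gamma=1$ ends with the front covered. ∎

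## 5 Conclusions and Discussions

We showed that a preserving population on a linear problem grows with the dimension of the trade-off long before it reaches the front. No population size rule avoids this. The speedup on $\mathrm{CLIMB}_\ell$ relies on the weight $n$ of its cooperative bits, which lets each improvement wipe out the population. With comparable weights and linearly many conflicting bits, a substantial speedup from population sizing requires giving up non-dominated solutions.

Our results have limitations. They assume uniform parent selection, mutation only and $\lambda_t\le\mu_t$. The constants are far from optimized, so the theorems make no prediction for small $n$. Theorem 6 leaves open the case of few or no conflicting bits, where multi-bit flips can still create many incomparable solutions. Finally, Theorem 11 uses one-bit mutation. Under bitwise mutation, a non-optimal offspring can displace a Pareto optimal parent from a sparse population. We do not know whether some rule lets NSGA-II-DYN cover the front of COCZ in $o(n^2)$ evaluations in that case. By Theorem 7, such a rule cannot be preserving.
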